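# Equality of RCON and RCOR Models: a Proof with One Test Matrix

Claude

*Autonomous unpublished manuscript*

**Summary.** A finite graph with coloured vertices and edges determines two graphical Gaussian models. Along edges of the same colour, the RCON model equates concentrations and the RCOR model equates partial correlations. Højsgaard and Lauritzen (2008) found that the models coincide if and only if the colour of each edge determines the colours of its end points. We prove this for every coloured graph, without case distinctions or appeal to generic parameter values, by inspecting one matrix whose diagonal entries are primes. The same matrix shows that the condition is equivalent to convexity of the set of RCOR concentration matrices. For models generated by a group of graph automorphisms we also give a direct derivation of the averaged likelihood equations.

*Keywords:* coloured graph; concentration matrix; covariance selection; edge regularity; partial correlation; permutation symmetry.

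## 1. Introduction

This note is concerned with the relation between two ways of adding equality restrictions to a graphical Gaussian model (Dempster, 1972; Lauritzen, 1996), both due to Højsgaard and Lauritzen (2008). Each starts from a coloured graph and requires vertices of one colour to share a partial variance. Edges of one colour share a concentration in the RCON model, and a partial correlation in the RCOR model. The former is a linear exponential family, while the latter is unaffected by rescaling the variables of a vertex colour class by a common factor. It is therefore useful to know when the two are the same.

The answer is Proposition 1 of Højsgaard and Lauritzen (2008): the models agree precisely when edges of the same colour join the same pair of vertex colours. Such colourings were named *edge regular* by Gehrmann and Lauritzen (2012). Their lattice structure is studied by Gehrmann (2011), and they appear in work on the geometry of estimation (Sturmfels and Uhler, 2010) and on normalizing constants (Chojecki et al., 2026). The later accounts known to us quote the result, so the original argument is our point of comparison. It examines the edges in pairs and separates incident from non-incident pairs, with two alternatives for the latter.

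We replace this analysis by the inspection of a single matrix, as in the following example, to which we return later.

*Anxiety and anger.* For data of Cox and Wermuth (1993), Højsgaard and Lauritzen fitted an RCOR model on a four-cycle with edge colour classes $\{12,14\}$ and $\{23,34\}$ and four different vertex colours. The matrix

$$
\begin{pmatrix}5&1&0&1\\1&7&1&0\\0&1&11&1\\1&0&1&13\end{pmatrix}
$$

belongs to the corresponding RCON model. Its partial correlations along the edges $12$ and $14$ are $-1/\sqrt{5\cdot 7}$ and $-1/\sqrt{5\cdot 13}$, so it is outside the RCOR model. The end points of each edge can be read off by factorizing the number under the root.

Section 3.1 carries this out for an arbitrary coloured graph and contains the entire proof. The easy direction, sufficiency, rests on the same identity as in the original paper; our contribution is the proof of necessity. Encoding a pair by a product of primes is an old device, familiar for example from the study of sets with distinct pairwise products (Erdős, 1938). The remaining sections compare the arguments, draw some consequences, and treat permutation symmetry.

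## 2. Preliminaries and notation

### 2.1. Coloured graphs

Let $\mathcal G=(V,E)$ be a finite simple undirected graph with $d=|V|\ge1$ vertices. A *colouring* $(\mathcal V,\mathcal E)$ consists of a partition $\mathcal V=\{V_1,\dots,V_R\}$ of $V$ and a partition $\mathcal E$ of $E$ into *colour classes*. An edge joining $V_r$ to $V_s$ has *end colours* $\{r,s\}$, an unordered pair in which $r=s$ is allowed. The colouring is *edge regular* if the end colours are constant on each edge colour class.

### 2.2. The two models

A centred Gaussian distribution on $\mathbb R^V$ is identified with its concentration matrix $K=(k_{\alpha\beta})=\Sigma^{-1}$. For $\alpha\ne\beta$, the partial correlation $\rho_{\alpha\beta}$ given all remaining variables is determined by

$$
k_{\alpha\beta}=-\rho_{\alpha\beta}\sqrt{k_{\alpha\alpha}k_{\beta\beta}}. \tag{1}
$$

Call a symmetric positive definite matrix $K$ *admissible* if its diagonal is constant on each vertex colour class and $k_{\alpha\beta}=0$ for all distinct non-adjacent $\alpha,\beta$. Then

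(a) the RCON model $\mathcal S^+=\mathcal S^+(\mathcal V,\mathcal E)$ consists of the admissible matrices for which $k_{\alpha\beta}$ is constant on each edge colour class;

(b) the RCOR model $\mathcal R^+=\mathcal R^+(\mathcal V,\mathcal E)$ consists of the admissible matrices for which $\rho_{\alpha\beta}$ is constant on each edge colour class.

## 3. Relations between the models

### 3.1. The criterion for equality

Suppose the colouring is edge regular and $K$ is admissible. The square root in (1) is then a positive constant on each edge colour class, so $k_{\alpha\beta}$ is constant on the class exactly when $\rho_{\alpha\beta}$ is. Hence $\mathcal S^+=\mathcal R^+$.

For the converse, take distinct primes $p_1,\dots,p_R>d$. Let $K^*$ have the diagonal entry $p_r$ at each vertex of $V_r$, the entry $1$ at each edge, and zeros elsewhere. This symmetric matrix is strictly diagonally dominant with positive diagonal, hence positive definite, and so $K^*\in\mathcal S^+$. On an edge with end colours $\{r,s\}$ its partial correlation is

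$$
-1/\sqrt{p_rp_s},
$$

which determines $\{r,s\}$ by unique factorization. Thus $K^*\in\mathcal R^+$ forces the colouring to be edge regular. We have proved the following.

**PROPOSITION 1** (Højsgaard and Lauritzen, 2008). *For every colouring of a finite graph, $\mathcal S^+(\mathcal V,\mathcal E)=\mathcal R^+(\mathcal V,\mathcal E)$ if and only if the colouring is edge regular.*

*Example 1.* Return to the four-cycle of the introduction and give vertices $2$ and $4$ the same colour. The diagonal of $K^*$ may now be taken as $(5,7,11,7)$. The products $p_rp_s$ equal $35$ on $\{12,14\}$ and $77$ on $\{23,34\}$, so the colouring is edge regular and the two models agree.

### 3.2. Comparison with the original argument

For non-incident edges $\alpha\beta$ and $\gamma\delta$, the original argument asserts that equality of their concentrations is equivalent to equality of their partial correlations if and only if

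$$
(k_{\alpha\alpha},k_{\beta\beta})=(k_{\gamma\gamma},k_{\delta\delta})
\quad\text{or}\quad
(k_{\alpha\alpha},k_{\beta\beta})=(k_{\delta\delta},k_{\gamma\gamma}). \tag{2}
$$

This must be understood as a statement about the whole model, since it can fail for an individual matrix. Take the graph with the two edges $12$ and $34$, the diagonal $(2,6,3,4)$, and $k_{12}=k_{34}=1$. Both partial correlations are $-1/\sqrt{12}$, although neither alternative in (2) holds.

To complete that argument one must therefore find, for a pair of edges violating edge regularity, a positive definite matrix which obeys all the restrictions of one model, is non-zero on the two edges, and avoids accidental equality of the two products of diagonal entries. The original paper leaves this step implicit.

The matrix $K^*$ meets these requirements for all pairs at once, because it does not depend on the edge colouring. Once it has been written down, the pairwise analysis is no longer needed: the RCOR restrictions evaluated at $K^*$ are the definition of edge regularity. Beyond (1), the proof uses only diagonal dominance and elementary facts about primes.

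### 3.3. Further characterizations

By a *rescaling* we mean a map $K\mapsto\Psi K\Psi$, where $\Psi$ is diagonal, positive on the diagonal, and constant on vertex colour classes. Rescalings preserve admissibility and partial correlations, and hence preserve $\mathcal R^+$. The set $\mathcal S^+$ is convex. For an edge regular colouring the common model thus has both properties. We now check that the converse statements also hold.

Let $T$ be the adjacency matrix of $\mathcal G$ and put $B=dI+T$. This matrix is positive definite by diagonal dominance, and it lies in both models because it has constant diagonal and the same entry on all edges. The difference $K^*-B$ is diagonal with positive entries $p_r-d$, so it lies in both models too. These two kinds of matrix also serve as test cases in Gehrmann and Lauritzen (2012, Proposition 4).

The set $\mathcal R^+$ is closed under multiplication by positive scalars. If it is convex, it is therefore closed under addition and contains $B+(K^*-B)=K^*$. If $\mathcal S^+\subseteq\mathcal R^+$, it again contains $K^*$. In both situations Section 3.1 gives edge regularity.

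Next let $D$ be the diagonal part of $K^*$. The rescaled matrix $DBD$ belongs to $\mathcal R^+$ and has the entry $p_rp_s$ on edges with end colours $\{r,s\}$. It can thus belong to $\mathcal S^+$ only if the colouring is edge regular. It does belong to $\mathcal S^+$ if $\mathcal R^+\subseteq\mathcal S^+$, or if $\mathcal S^+$ is preserved by rescalings. Collecting these observations gives the next result.

**PROPOSITION 2.** *For every colouring of a finite graph, each of the following is equivalent to edge regularity:*

*(i) $\mathcal S^+\subseteq\mathcal R^+$;*

*(ii) $\mathcal R^+\subseteq\mathcal S^+$;*

*(iii) $\mathcal R^+$ is convex;*

*(iv) $\mathcal S^+$ is preserved by all rescalings.*

## 4. Permutation symmetry

### 4.1. Model specification

Let $\Gamma$ be a group of automorphisms of $\mathcal G$, represented by permutation matrices. Write $\mathcal L$ for the space of symmetric matrices vanishing at distinct non-adjacent vertices, and $\mathcal L_\Gamma$ for the subspace of those $M\in\mathcal L$ with $PMP^\top=M$ for all $P\in\Gamma$. The RCOP model is the positive definite part of $\mathcal L_\Gamma$.

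A matrix in $\mathcal L$ is invariant exactly when its entries are constant on vertex orbits and edge orbits. The RCOP model is therefore the RCON model of the colouring by orbits. This colouring is edge regular, since a permutation carrying one edge to another keeps each end point within its orbit (Gehrmann and Lauritzen, 2012, Proposition 2). By Proposition 1 the model is also RCOR.

### 4.2. Likelihood equations

Let $W$ be the matrix of sums of squares and products, with $f>0$ degrees of freedom, and write $\overline M=|\Gamma|^{-1}\sum_{P\in\Gamma}PMP^\top$ for any $d\times d$ matrix $M$. For positive definite $K=\Sigma^{-1}$, the likelihood equations of the RCOP model are

$$
K\in\mathcal L_\Gamma,\qquad \operatorname{tr}\{M(W-f\Sigma)\}=0\quad\text{for all }M\in\mathcal L_\Gamma. \tag{3}
$$

Those of the uncoloured model, applied to the averaged data, are

$$
K\in\mathcal L,\qquad \operatorname{tr}\{M(\overline W-f\Sigma)\}=0\quad\text{for all }M\in\mathcal L. \tag{4}
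$$

Their equivalence is known (Hylleberg et al., 1993; Højsgaard and Lauritzen, 2008, Section 5.2) and belongs to the theory of invariant normal models (Andersson, 1975). Højsgaard and Lauritzen rely on uniqueness of the solution to (4). In its place we use the inequality of arithmetic and geometric means, a standard tool for the Gaussian likelihood (Mardia et al., 1979, Chapter 4).

If $K\in\mathcal L_\Gamma$, then $\Sigma$ is invariant as well, and

$$
\operatorname{tr}\{M(\overline W-f\Sigma)\}=\operatorname{tr}\{\overline M(W-f\Sigma)\}.
$$

Averaging maps $\mathcal L$ onto $\mathcal L_\Gamma$, so (3) and (4) agree for such $K$.

It remains to show that a solution of (4) is invariant. Let $P\in\Gamma$ and $K'=PKP^\top\in\mathcal L$. Using (4) with $M=K'$, the invariance of $\overline W$, and (4) with $M=K$, we find

$$
f\operatorname{tr}(K'\Sigma)=\operatorname{tr}(K'\overline W)=\operatorname{tr}(K\overline W)=fd.
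$$

Since $\det K'=\det K$, the eigenvalues of the positive definite matrix $\Sigma^{1/2}K'\Sigma^{1/2}$ have arithmetic and geometric mean both equal to $1$. They are therefore all $1$, and $K'=K$. This establishes the following.

**PROPOSITION 3.** *For any group $\Gamma$ of automorphisms of $\mathcal G$, any symmetric $W$ and any $f>0$, the systems (3) and (4) have the same positive definite solutions, if any.*

## 5. Discussion

Whether the RCON and RCOR models of a coloured graph agree is decided by one matrix, and this matrix serves for every edge colouring of a given vertex coloured graph. Primes are merely a convenient choice: any numbers $p_r>d$ whose products $p_rp_s$, $r\le s$, are distinct would do.

Proposition 2 shows that for a fixed coloured graph neither model can be a proper submodel of the other. It also shows that when the colouring is not edge regular, the RCOR model differs from the RCON model of every coloured graph on $V$, since all of those are convex.
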